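# Reducing Generalized Linear and Misspecified Regression with Gaussian Covariates to the Normal Linear Model in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ridge and thresholding methods for generalized linear models are usually analyzed as if the data followed a normal linear model. This paper proves a form of that principle for any number of covariates. The covariates are centered Gaussian with unknown covariance, and the response has a bounded sixteenth moment. No link, index structure or sparsity is assumed. After an arbitrarily small fixed fraction of the responses is replaced by noise, a random rotation makes the sample mutually contiguous with a normal linear sample, uniformly in the dimension, and the likelihood ratio is identified. Every linear-model guarantee whose failure probability tends to zero therefore transfers, with the same sample size and an arbitrarily small increase in noise. For responses bounded by one, a second transformation turns $2n$ observations into $n$ observations within total variation distance $C/\sqrt n$ of a normal linear model, at a constant-factor cost in signal. For canonical generalized linear models with bounded signal strength, a growth condition and a consistent pilot estimator, the noise variance can be brought arbitrarily close to the inverse of the mean Fisher weight. An application to thresholded generalized ridge estimators is given.

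***Keywords*:** generalized linear model, ridge estimator, high dimensional data, misspecification, contiguity, Wishart matrix

**MSC:** 62J12, 62J07, 62B15, 60F05

## 1. Introduction

Generalized linear models [1] are fitted by solving a sequence of linear regressions, and much of their methodology is borrowed from the linear model. Ridge regression [2] was carried over in this way; see [3]. For linear models with more covariates than observations, [4] studied thresholded ridge estimators. [5] proposed generalized ridge estimators and thresholding for generalized linear models with $p>n$. The proofs in [5] treat the maximum likelihood estimator as unbiased and normal with covariance $(X^\top WX)^{-1}$. These are properties of the normal linear model, and the inverse does not exist when $p>n$. This raises a basic question: in what sense can a nonlinear regression with $p>n$ be treated as a normal linear one?

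Classical approximations do not answer it. The normal approximation for likelihood estimators generally needs $p^2/n\to0$ [6], and the jackknife extends the range to about $p^{3/2}/n\to0$ [7]. When $p$ is proportional to $n$, the logistic estimator has neither the classical center nor the classical variance [8]. [9] proved asymptotic equivalence with a Gaussian experiment for nonparametric generalized linear models of smoothness above $1/2$. [10] constructed efficient reductions that start from a Gaussian source.

More is known for Gaussian covariates. In a single index model, the population least squares coefficient is proportional to the index [11, 12]. On this basis, [13] bounded the error of the Lasso, [14] showed that its asymptotic error equals that in a matched linear model, and [15] studied support recovery. [16] used related identities for inference on functionals. Each of these results concerns a particular class of estimators and a particular criterion. We compare the laws of the samples themselves, which treats all estimators and criteria at once, and we allow the response to depend on the covariates in an arbitrary way.

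Our contribution has two parts, both for centered Gaussian covariates with unknown covariance. The first is a local limit theorem for the Gram matrix of the data, with constants free of $p$. It needs a sixteenth moment and two regularity conditions, which can be enforced by replacing a small fraction of the responses by noise. It yields one reduction to the normal linear model that loses arbitrarily little and holds in the sense of contiguity. For bounded responses, it yields another that loses a constant factor and holds in total variation. The second part applies these results to canonical generalized linear models with a consistent pilot estimator, and to thresholding without a uniform signal strength assumption.

A Wishart matrix is close to a Gaussian matrix in total variation only when $p^3/n\to0$ [17, 18]. The proof therefore compares the Gram matrix with the Wishart law directly. It uses three earlier ideas: orthogonal mixing to make independent noise nearly Gaussian [19], splitting off a smooth component to obtain limit theorems in total variation [20], and Hermite estimates for a hidden non-Gaussian direction [21]. Here the hidden direction lies in the space of observations.

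Section 2.1 gives the local limit theorem and Section 2.2 the reductions. Section 2.3 treats generalized linear models and thresholding. Section 3 contains two examples, and the proofs are in the Appendix.

## 2. Methodology and theoretical results

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where $n\ge2$ and $p\ge1$ is arbitrary. Write $[\mathbf X,\mathbf Y]$ for the $n\times(p+1)$ data matrix, and define

$$\Sigma=E(XX^\top),\qquad \beta^*=\Sigma^{-1}E(XY),\qquad \sigma^2=E(Y-X^\top\beta^*)^2,\qquad \|v\|_\Sigma^2=v^\top\Sigma v .$$

Let $Q_n(\beta,\Sigma,\sigma)$ be the law of $n$ observations from the normal linear model

$$X\sim N(0,\Sigma),\qquad Y\mid X\sim N(X^\top\beta,\sigma^2). \tag{1}$$

The *rotated sample* is $O[\mathbf X,\mathbf Y]$, where $O$ is an independent, uniformly distributed $n\times n$ orthogonal matrix. Its law is denoted by $P_n$. Rotation preserves the Gram matrix $G=[\mathbf X,\mathbf Y]^\top[\mathbf X,\mathbf Y]$. It can therefore be omitted for any procedure that depends only on $G$, such as generalized ridge regression, the Lasso or best subset selection.

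### 2.1 *A local limit theorem in every dimension*

Put

$$Z=\big(\Sigma^{-1/2}X,\ (Y-X^\top\beta^*)/\sigma\big)\in\mathbb R^{p+1},\qquad H=(ZZ^\top-I)/\sqrt2 .$$

We regard $H$ as a centered random vector in the space of symmetric matrices, with the Frobenius inner product. Write its covariance operator as $\mathrm{Id}+\mathcal K$. The operator $\mathcal K$ vanishes under model (1). The Hilbert–Schmidt norm is denoted by $\|\cdot\|_{HS}$.

**Assumption 1.** $X\sim N(0,\Sigma)$, with $\Sigma$ positive definite.

**Assumption 2.** $EY^{16}\le K$.

**Assumption 3.** For some $\varepsilon\in(0,1]$, the conditional law of $Y$ given $X$ is almost surely at least $\varepsilon N(0,1)$, as a measure.

**Assumption 4.** For some $\kappa\in(0,1]$, $\sigma^2\ge\kappa$ and $\mathrm{Id}+\mathcal K\succeq\kappa\,\mathrm{Id}$.

Assumption 1 places no bound on the condition number of $\Sigma$. Assumption 3 excludes lattice effects. Assumption 4 excludes quadratic identities such as $Y^2=1$, and it follows from Assumptions 1–3 with $\kappa$ depending only on $K$ and $\varepsilon$ (Lemma 1).

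Let $W=n^{-1/2}\sum_iH_i$. For a self-adjoint operator $B$, expand $\langle W,BW\rangle$ in Hermite polynomials of the entries of $Z_1,\dots,Z_n$, and let $\mathcal Q(B)$ be the part of total degree four. This operation commutes with rotations, so $\mathcal Q(B)$ is a function of $G$. With $\lambda_k$ the eigenvalues of $\mathcal K$, define

$$\Psi=\frac12\,\mathcal Q\big(\mathcal K(\mathrm{Id}+\mathcal K)^{-1}\big)-\frac12\sum_k\Big\{\log(1+\lambda_k)-\frac{\lambda_k}{1+\lambda_k}\Big\}. \tag{2}$$

Finally, let $\ell(a)=1/\log^2(e+1/a)$, which tends to zero as $a\to0$.

**Theorem 1** Suppose that Assumptions 1–4 hold. Let $Q_n=Q_n(\beta^*,\Sigma,\sigma)$ and $\delta=(\varepsilon n)^{-1/2}$. There is a constant $C$, depending only on $K$ and $\kappa$, such that $\|\mathcal K\|_{HS}\le C$ and the following statements hold.

(i) For each $M\ge1$ there is an event $\Omega$, determined by $G$, with $P_n(\Omega^c)+Q_n(\Omega^c)\le C/M^2$, on which $|\Psi|\le M$, and such that

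$$\sup_E\Big|P_n(E\cap\Omega)-\int_{E\cap\Omega}e^{\Psi}\,dQ_n\Big|\le Ce^M\delta .$$

(ii) For every event $E$, which may involve further independent randomization,

$$P_n(E)\le C\,\ell\big(Q_n(E)+\delta\big),\qquad Q_n(E)\le C\,\ell\big(P_n(E)+\delta\big). \tag{3}$$

(iii) $\mathrm{TV}(P_n,Q_n)\le C(\|\mathcal K\|_{HS}+\delta)$.

Theorem 1 (ii) gives mutual contiguity whenever $\varepsilon n\to\infty$ with $K$ and $\kappa$ fixed, however fast $p$ grows. Theorem 1 (i) identifies the remaining effect of misspecification on $G$. For fixed $p$, $e^\Psi$ is asymptotically the ratio of the two normal densities given by the central limit theorem for $G$. The formula stays valid in large dimension, where neither Gram matrix is close to normal.

**Remark 1** If $Y$ depends on $X$ through one index, rotational invariance reduces the comparison to a local limit theorem for a $2\times2$ matrix. No such reduction is available for a general response; see Example 2. Also, $\mathrm{TV}(P_n,Q_n)$ need not tend to zero. Already for $p=1$, least squares has the sandwich variance [22] under $P_n$ and the classical variance under $Q_n$.

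### 2.2 *Reductions to the normal linear model*

Fix $\varepsilon\in(0,1/2]$. Independently for each observation, let

$$Y_i^\varepsilon=\begin{cases}Y_i/(1-\varepsilon)&\text{with probability }1-\varepsilon,\\ \text{an independent }N(0,1)\text{ variable}&\text{with probability }\varepsilon.\end{cases} \tag{4}$$

Let $P_n^\varepsilon$ be the law of $O[\mathbf X,\mathbf Y^\varepsilon]$. This transformation uses no knowledge of $\Sigma$ or of the law of $Y$.

**Theorem 2** Suppose that Assumptions 1 and 2 hold, and let $\sigma_\varepsilon^2=\sigma^2+\varepsilon\{1+EY^2/(1-\varepsilon)\}$.

(i) The inequalities (3) hold for $P_n^\varepsilon$ and $Q_n(\beta^*,\Sigma,\sigma_\varepsilon)$, with $\delta=(\varepsilon n)^{-1/2}$ and $C$ depending only on $K$ and $\varepsilon$.

(ii) If $(X,Y)$ also satisfies Assumption 4, then $C$ depends only on $K$ and $\kappa$. In particular, let $K$ and $\kappa$ be fixed and $\varepsilon=m/n$, where $m\to\infty$ and $m=o(\sqrt n)$. Then $P_n^\varepsilon$ and $Q_n(\beta^*,\Sigma,\sigma)$ are mutually contiguous.

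Theorem 2 shows that the normal linear model is least favorable for guarantees that hold with probability tending to one. Suppose that a procedure estimates $\beta^*$, or selects its support, with such a guarantee in model (1) at noise level $\sigma_\varepsilon$. Applied to the transformed data, it has the same guarantee for every response satisfying Assumption 2. The sample size and the constants in its error bound are unchanged, and the extra computation is polynomial.

Since contiguity is mutual, the failure of a given procedure transfers as well. For example, the sharp support recovery threshold of the Lasso [23] and its limiting squared error [24] carry over as statements in probability, under the conditions those papers place on $\beta^*$, $\Sigma$ and the tuning.

Guarantees at a fixed level, such as coverage or false discovery rate, require closeness in total variation. Suppose that $|Y|\le1$. From two observations and an independent angle $\vartheta$, uniform on $[0,2\pi)$, form

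$$X'=X_1\cos\vartheta+X_2\sin\vartheta,\qquad A=\frac{(2\cos\vartheta-6\cos3\vartheta)Y_1}{30},\qquad A'=\frac{4Y_1Y_2\sin2\vartheta}{900}.$$

Then draw

$$Y'=\begin{cases}\text{an independent }N(0,1)\text{ variable}&\text{with probability }1/2,\\ \pm\sqrt3&\text{with probabilities }1/12+A'/6\pm A/(2\sqrt3),\\ 0&\text{with probability }(1-A')/3.\end{cases} \tag{5}$$

**Theorem 3** Suppose that Assumption 1 holds and $|Y|\le1$. Apply (5) independently to $n$ disjoint pairs of observations, and let $P_n'$ be the law of the resulting rotated sample. For an absolute constant $C$,

$$\mathrm{TV}\big(P_n',\ Q_n(\beta^*/30,\Sigma,\sigma')\big)\le\frac{C}{\sqrt n},\qquad \sigma'^2=1-\|\beta^*\|_\Sigma^2/900 .$$

Thus any finite-sample bound on a probability, or on the expectation of a loss in $[0,1]$, transfers from the normal linear model with additive error $C/\sqrt n$, for every $p$.

### 2.3 *Generalized linear models and thresholded generalized ridge estimators*

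**Assumption 5.** Given $X$, the response has density $\exp\{y\theta-b(\theta)+c(y)\}$, where $\theta=X^\top\beta$ and $\|\beta\|_\Sigma\le K$. The mean function $g=b'$ is defined on $\mathbb R$, $g'>0$, and

$$|g(\theta)|+g'(\theta)+|g''(\theta)|+E(Y^{16}\mid\theta)\le Ke^{K|\theta|}.$$

Logistic and Poisson regression satisfy the conditions on the family. Let $\omega(v)=Eg'(X^\top v)$, and let $\omega=\omega(\beta)$ be the mean Fisher weight. Stein's identity gives $\beta^*=\omega\beta$ [11], so Theorem 2 applies without knowledge of the link.

A pilot estimator improves the noise level. Given $\hat\beta$ and $\hat\omega$, computed from independent data and treated as fixed, define the working response

$$Y^*=X^\top\hat\beta+\{Y-g(X^\top\hat\beta)\}/\hat\omega . \tag{6}$$

**Theorem 4** Suppose that Assumptions 1 and 5 hold, $\|\hat\beta-\beta\|_\Sigma\le\eta\le1$, and $|\hat\omega-\omega(\hat\beta)|\le\eta'\le\omega(\hat\beta)/2$. Apply (4) to the working responses and rotate the sample. There are numbers $a$ and $\bar\sigma$ with

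$$|a-1|\le C_0\eta,\qquad |\bar\sigma^2-1/\omega|\le C_0(\varepsilon+\eta+\eta'),$$

such that (3) holds for the resulting law and $Q_n(a\beta,\Sigma,\bar\sigma)$, with $\delta=n^{-1/2}+\sqrt n\,\eta\eta'$. Here $C_0$ depends only on $K$ and the family, and $C$ depends also on $\varepsilon$.

If $v^\top\Sigma\beta=0$, the Fisher information of one observation in direction $v$ is $\omega\|v\|_\Sigma^2$. This equals the information in model (1) with noise variance $1/\omega$. Theorem 4 therefore retains almost all the Fisher information about the direction of $\beta$.

Averaging $g'(X_i^\top\hat\beta)$ over a small fixed fraction of held-out observations gives $\eta'=O_P(n^{-1/2})$. Any consistent pilot then suffices. For $k$-sparse logistic regression with the eigenvalues of $\Sigma$ bounded above and away from zero, the $\ell_1$-penalized likelihood estimator is consistent when $k\log p=o(n)$ [25]. The reduction thus covers $p\gg n$ and sparsities far above $\sqrt n$.

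We now turn to the estimators that motivate [5], computed by least squares. Write $S=\mathbf X^\top\mathbf X=UDU^\top$ with $U$ orthogonal and $D$ diagonal. Let $\Lambda$ be any positive diagonal matrix depending only on $S$, and put $R=(S+U\Lambda U^\top)^{-1}$. Define

$$\hat\beta^\Lambda=R\mathbf X^\top\mathbf Y,\qquad \beta^\Lambda=RS\beta^*,\qquad s_j^2=\sigma^2(RSR)_{jj}.$$

**Theorem 5** Suppose that Assumptions 1–4 hold. Let $\alpha\in(0,1)$ and $u=\sqrt{2\log(p/\alpha)}$. With $C$ and $\delta$ as in Theorem 1, with probability at least $1-C\ell(\alpha+\delta)$, every threshold $a_n\ge0$ satisfies

$$\{j:|\beta_j^\Lambda|>a_n+us_j\}\subset\{j:|\hat\beta_j^\Lambda|>a_n\}\subset\{j:|\beta_j^\Lambda|>a_n-us_j\}.$$

Theorem 5 needs no minimal signal strength, sparsity or bound on $p/n$. In a generalized linear model it applies after the replacement (4). Its target is $\beta^\Lambda$. As $\Lambda\to0$, this tends to the projection of $\beta^*$ on the row space of $\mathbf X$, which is the target of [4]. For $p>n$ that projection generally differs from $\beta^*$.

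**Remark 2** All of these results need Gaussian covariates, and we make no claim for other designs. The logarithmic bound in (3) and the constant $30$ in Theorem 3 have not been optimized.

## 3. Examples

**Example 1.** Consider logistic regression with $r=\|\beta\|_\Sigma$. Apply Theorem 2 to $Y-1/2$ and rescale so that the coefficient is $\beta$. As $\varepsilon\to0$, the noise variance tends to $1/(4\omega^2)-r^2$. With a consistent pilot, Theorem 4 gives $1/\omega$ instead. Both equal $4$ at $r=0$. For large $r$ we have $\omega\sim1/(r\sqrt{2\pi})$, so the two variances behave like $(\pi/2-1)r^2$ and $\sqrt{2\pi}\,r$.

**Example 2.** Let $\Sigma=I$, and let $m_p$ be the median of $\|X\|^2$. Let $Y\mid X$ be $N(0,3)$ if $\|X\|^2>m_p$ and $N(0,1)$ otherwise. Then $\beta^*=0$ and $\sigma^2=2$. Put

$$c_p=\frac{E\big|\|X\|^2-m_p\big|}{2\sqrt p},$$

so that $c_p\le2^{-1/2}$ and $c_p\to\pi^{-1/2}$. The nonzero eigenvalues of $\mathcal K$ are $c_p/\sqrt p$, with multiplicity $p$, and the two eigenvalues of

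$$\begin{pmatrix}3/8&c_p/2\\c_p/2&0\end{pmatrix}.$$

Assumptions 1–4 hold uniformly in $p$ without any change to the data. The misspecification is spread over all covariates, and $\operatorname{tr}\mathcal K\to\infty$. Nevertheless $\|\mathcal K\|_{HS}^2=9/64+3c_p^2/2$ is bounded, and the Gram matrix is mutually contiguous with the one obtained when $Y\sim N(0,2)$ is independent of $X$.

## References

[1] Nelder JA, Wedderburn RWM. Generalized linear models. *Journal of the Royal Statistical Society, Series A*. 1972; 135: 370-384.

[2] Hoerl AE, Kennard RW. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*. 1970; 12: 55-67.

[3] Segerstedt B. On ordinary ridge regression in generalized linear models. *Communications in Statistics-Theory and Methods*. 1992; 21: 2227-2246.

[4] Shao J, Deng X. Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics*. 2012; 40: 812-831.

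[5] Fang J, Nie C. Generalized ridge estimators in high-dimensional generalized linear models. *Contemporary Mathematics*. 2025. DOI: 10.37256/cm.6420257162.

[6] Portnoy S. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*. 1988; 16: 356-366.

[7] Lin L, Su F, Mou W, Ding P, Wainwright MJ. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

[8] Sur P, Candès EJ. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*. 2019; 116: 14516-14525.

[9] Grama I, Nussbaum M. Asymptotic equivalence for nonparametric generalized linear models. *Probability Theory and Related Fields*. 1998; 111: 167-214.

[10] Lou M, Bresler G, Pananjady A. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

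[11] Brillinger DR. A generalized linear model with "Gaussian" regressor variables. In: *A Festschrift for Erich L. Lehmann*. Wadsworth; 1983. p. 97-114.

[12] Li KC, Duan N. Regression analysis under link violation. *The Annals of Statistics*. 1989; 17: 1009-1052.

[13] Plan Y, Vershynin R. The generalized Lasso with non-linear observations. *IEEE Transactions on Information Theory*. 2016; 62: 1528-1537.

[14] Thrampoulidis C, Abbasi E, Hassibi B. LASSO with non-linear measurements is equivalent to one with linear measurements. *Advances in Neural Information Processing Systems*. 2015; 28.

[15] Neykov M, Liu JS, Cai T. L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *Journal of Machine Learning Research*. 2016; 17.

[16] Chen X, Liu L, Mukherjee R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

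[17] Jiang T, Li D. Approximation of rectangular beta-Laguerre ensembles and large deviations. *Journal of Theoretical Probability*. 2015; 28: 804-847.

[18] Bubeck S, Ding J, Eldan R, Rácz MZ. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*. 2016; 49: 503-532.

[19] Shomorony I, Avestimehr AS. Worst-case additive noise in wireless networks. *IEEE Transactions on Information Theory*. 2013; 59: 3833-3847.

[20] Bally V, Caramellino L. Asymptotic development for the CLT in total variation distance. *Bernoulli*. 2016; 22: 2442-2485.

[21] Diakonikolas I, Kane DM, Stewart A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *IEEE Symposium on Foundations of Computer Science*. 2017. p. 73-84.

[22] White H. Using least squares to approximate unknown regression functions. *International Economic Review*. 1980; 21: 149-170.

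[23] Wainwright MJ. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*. 2009; 55: 2183-2202.

[24] Bayati M, Montanari A. The LASSO risk for Gaussian matrices. *IEEE Transactions on Information Theory*. 2012; 58: 1997-2017.

[25] Negahban SN, Ravikumar P, Wainwright MJ, Yu B. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*. 2012; 27: 538-557.

[26] Janson S. *Gaussian Hilbert Spaces*. Cambridge University Press; 1997.

[27] Eaton ML. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics; 1989.

[28] Weyl H. *The Classical Groups*. Princeton University Press; 1939.

## Appendix

Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$. For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$. If $\nu$ is a measure on matrices, $\nu^G$ denotes its image under $z\mapsto z^\top z$.

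Let $h_\alpha$ be the orthonormal Hermite polynomials. The $k$-th *chaos* is the span of those with $|\alpha|=k$, and $\|\cdot\|_r$ is the $L^r$ norm under the standard Gaussian law. We use the following standard facts.

(F1) A polynomial $q$ of degree at most four, in any number of variables, satisfies $\|q\|_{16}\le C\|q\|_2$ [26].

(F2) Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm $\rho$. For $f$ in the $k$-th chaos, $|Ef(\xi)f(\xi')|\le\rho^k\|f\|_2^2$ [26].

(F3) Mehler's formula: for $s\in\mathbb R^4$ and $0\le x<1$,

$$\sum_\alpha x^{|\alpha|}h_\alpha(s)^2=(1-x^2)^{-2}\exp\{x|s|^2/(1+x)\}.$$

(F4) For $m\ge4$, the $2\times2$ corner $T$ of a uniform $m\times m$ orthogonal matrix has density proportional to $\det(I-T^\top T)^{(m-5)/2}$ on $\{\|T\|_{op}<1\}$ [27].

(F5) A polynomial of degree at most four in a matrix $z$, invariant under left multiplication by orthogonal matrices, is a polynomial of degree at most two in $z^\top z$ [28].

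Choose orthonormal coordinates in which $\Sigma^{1/2}\beta^*$ is a nonnegative multiple of the last basis vector. Then $Z=(w,s)$, where

$$w\sim N(0,I_{p-1}),\qquad s=\big(\zeta,\ (Y-b_0\zeta)/\sigma\big),\qquad b_0=\|\beta^*\|_\Sigma,$$

and $\zeta$ is the last whitened covariate. The dependence between $w$ and $s$ is not assumed to be weak. Since $b_0^2+\sigma^2=EY^2\le K^{1/8}$, the condition $\sigma^2\ge\kappa$ gives $E|s|^{16}\le C$.

Let $P$ be the law of $Z$ and $\gamma=N(0,I_{p+1})$. Both have second moment matrix $I$. Let $d_B(Z)$ be the component of $\langle H,BH\rangle$ in the fourth chaos.

**Lemma 1** Suppose that Assumptions 1 and 2 hold and $\sigma^2\ge\kappa$. The constants below depend only on $K$ and $\kappa$.

(i) If $q$ has degree at most $k\le4$, $j\ge0$ and $j+2k\le16$, then $E_P\{(1+|s|)^jq^2\}\le C\|q\|_2^2$. The same holds with $\gamma$ in place of $P$.

(ii) $E_Pd_B=\operatorname{tr}(B\mathcal K)$, $E_Pd_B^2+E_\gamma d_B^2\le C\|B\|_{HS}^2$, and $\|\mathcal K\|_{HS}\le C$.

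(iii) Under Assumption 3, there is a constant $\tau\in(0,1]$ such that $\gamma_0=N(0,I_{p-1})\otimes N(0,\tau^2I_2)$ satisfies $P\ge c\varepsilon\gamma_0$ and $\gamma\ge c\gamma_0$. Moreover, $\mathrm{Id}+\mathcal K\succeq c\varepsilon\,\mathrm{Id}$.

In particular, Assumptions 1–3 imply Assumption 4 with a constant depending only on $K$ and $\varepsilon$.

**Proof of Lemma 1** (i) Write $q=\sum_{|\alpha|\le k}h_\alpha(s)q_\alpha(w)$. There are at most $15$ terms, and $\|q\|_2^2=\sum\|q_\alpha\|_2^2$. If $|\alpha|=k$, then $q_\alpha$ is constant and we use $E|s|^{16}\le C$. Otherwise $j+2|\alpha|\le14$, and Hölder's inequality with (F1) gives

$$E\{(1+|s|)^{14}q_\alpha(w)^2\}\le\{E(1+|s|)^{16}\}^{7/8}\|q_\alpha\|_{16}^2\le C\|q_\alpha\|_2^2 .$$

(ii) The difference $\langle H,BH\rangle-d_B$ is an even polynomial of degree at most two, so it has the same mean under $P$ and $\gamma$. Since $E_\gamma d_B=0$, we get $E_Pd_B=\operatorname{tr}(B\mathcal K)$.

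The leading coefficient tensor of $d_B$ is the symmetrization of $B/2$. Hence $\|d_B\|_2^2\le4!\,\|B/2\|_{HS}^2$, and (i) bounds $E_Pd_B^2$. Taking $B=\mathcal K$ gives $\|\mathcal K\|_{HS}^2=E_Pd_{\mathcal K}\le C\|\mathcal K\|_{HS}$.

(iii) By Assumption 3, $P\ge\varepsilon N(0,I_{p-1})\otimes N(0,\Gamma)$, where $\Gamma$ is the covariance of $s$ when $Y$ is replaced by an independent standard normal variable. Its eigenvalues lie in $[\tau^2,\tau^{-2}]$ for a constant $\tau$. Comparing densities gives $N(0,\Gamma)\ge\tau^4N(0,\tau^2I_2)$, and the same bound holds for $N(0,I_2)$. Consequently

$$\operatorname{Var}_P\langle A,H\rangle\ge c\varepsilon\operatorname{Var}_{\gamma_0}\langle A,H\rangle\ge c\varepsilon\tau^4\|A\|_F^2 .$$

Finally, Assumption 3 implies $\sigma^2\ge\varepsilon$, so the preceding statements apply with $\kappa=\varepsilon$. □

The next lemma is the main estimate. It says that added Gaussian rows hide everything about two observations except the first two moments of their Gram matrix.

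**Lemma 2** Write a $2\times(p+1)$ matrix as $z=(w,s)$, where $s\in\mathbb R^4$ collects its last two columns. Let $\nu=\sum_{l=1}^3u_l\Pi_l$, where each $\Pi_l$ is a probability measure under which $w$ is standard Gaussian, and the functions $u_l$ satisfy

$$\int u_l^2(1+|s|)^{12}\,d\Pi_l\le L^2 .$$

Suppose that $\int q(z^\top z)\,d\nu=0$ for every polynomial $q$ of degree at most two. Then, for an absolute constant $C$ and all $m\ge2$,

$$\big\|(\nu\otimes\gamma^{\otimes(m-2)})^G\big\|\le CLm^{-3/2}.$$

**Proof of Lemma 2** Since $\|\nu\|\le3L$, we may assume $m\ge10$. Let $\nu'$ be the restriction of $\nu$ to $\{|s|^2\le\sqrt m\}$, and $\nu''=\nu-\nu'$. Then

$$\|\nu''\|\le m^{-3/2}\sum_l\int|u_l|\,|s|^6\,d\Pi_l\le3Lm^{-3/2}. \tag{7}$$

*Step 1: the Hermite expansion after rotation.* For a signed measure $\mu$ on two rows, let $\bar\mu$ be obtained from $\mu\otimes\gamma^{\otimes(m-2)}$ by a uniform rotation of the $m$ rows. It describes the matrix $\mathbf Z=Vz+V_\perp N$, where $[V,V_\perp]$ is uniform orthogonal and $N$ is standard Gaussian. Rotation does not change the image under the Gram map.

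If $\mu$ has moments of order $k$, define

$$f_k^\mu=\sum_{|\alpha|=k}\Big(\int h_\alpha\,d\mu\Big)h_\alpha,\qquad \varphi_k^\mu(\mathbf Z)=E_V\,f_k^\mu(V^\top\mathbf Z).$$

Both belong to the $k$-th chaos in their respective variables. If $\psi$ is in the $k$-th chaos of $\mathbf Z$, then $z\mapsto E_N\psi(Vz+V_\perp N)$ is in the $k$-th chaos of $z$. Its integral against $\mu$ therefore equals its Gaussian inner product with $f_k^\mu$. Averaging over $V$ gives

$$\int\psi\,d\bar\mu=\int\psi\,\varphi_k^\mu\,d\gamma^{\otimes m}. \tag{8}$$

Replacing $V$ by $-V$ shows that $\varphi_k^\mu=0$ for odd $k$. Let $V'$ be an independent copy of $V$ and $\rho=\|V^\top V'\|_{op}$. By (F2),

$$\|\varphi_k^\mu\|_2^2\le E\rho^k\,\|f_k^\mu\|_2^2 . \tag{9}$$

The matrix $T=V^\top V'$ has the density in (F4). Integration over $\{\|T\|_F\le m^{-1/2}\}$ shows that its normalizing factor is at most $Cm^2$. Also, $\det(I-T^\top T)$ is at most both $1-\rho^2$ and $\exp(-\|T\|_F^2)$. For $0\le k\le6$, it follows that

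$$E\big\{\rho^k(1-\rho^2)^{-2}e^{\sqrt m\rho}\big\}\le Cm^2\int_{\mathbb R^4}|x|^ke^{\sqrt m|x|-(m-9)|x|^2/2}\,dx\le Cm^{-k/2}. \tag{10}$$

*Step 2: degrees six and higher.* From now on, $\alpha$ indexes Hermite polynomials in $s$ and $\alpha'$ those in $w$. Since $w$ is standard Gaussian under each $\Pi_l$, Bessel's inequality gives, for every event $J$,

$$\sum_{\alpha'}\Big(\int_Jh_\alpha(s)h_{\alpha'}(w)\,d\nu\Big)^2\le3\sum_l\int_Ju_l^2h_\alpha(s)^2\,d\Pi_l . \tag{11}$$

This is the step that removes the dimension. By (9), (11) and $\rho\le1$,

$$\sum_{k\ge6}\|\varphi_k^{\nu'}\|_2^2\le3\sum_l\int_{|s|^2\le\sqrt m}u_l^2\;E_\rho\sum_\alpha\rho^{\max(6,|\alpha|)}h_\alpha(s)^2\,d\Pi_l .$$

Put $x_0=1/(2+|s|^2)$ and $x=\max(x_0,\rho)$. Then $\rho^{\max(6,|\alpha|)}\le(\rho/x_0)^6x^{|\alpha|}$ for every $\alpha$. When $|s|^2\le\sqrt m$, (F3) bounds the sum over $\alpha$ by

$$C(1+|s|)^{12}\rho^6(1-\rho^2)^{-2}e^{\sqrt m\rho}.$$

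Thus (10) yields

$$\sum_{k\ge6}\|\varphi_k^{\nu'}\|_2^2\le CL^2m^{-3}. \tag{12}$$

*Step 3: degrees zero, two and four.* For these $k$, the polynomial $\varphi_k^\nu$ is rotation invariant. By (F5), it is a polynomial of degree at most two in $\mathbf Z^\top\mathbf Z=z^\top z+N^\top N$. The moment hypothesis and (8) give

$$\|\varphi_k^\nu\|_2^2=\int\varphi_k^\nu\,d\bar\nu=0 .$$

Hence $\varphi_k^{\nu'}=-\varphi_k^{\nu''}$. By (11),

$$\|f_k^{\nu''}\|_2^2\le C\sum_l\int_{|s|^2>\sqrt m}u_l^2(1+|s|)^{2k}\,d\Pi_l\le CL^2m^{k/2-3}.$$

Together with (9) and (10), this gives $\|\varphi_k^{\nu'}\|_2^2\le CL^2m^{-3}$.

*Step 4: conclusion.* By (12) and Step 3, $\varphi=\sum_k\varphi_k^{\nu'}$ converges in $L^2$, and $\|\varphi\|_2\le CLm^{-3/2}$. By (8), the signed measures $\bar\nu'$ and $\varphi\,\gamma^{\otimes m}$ have the same moments.

Both have finite exponential moments by the Cauchy–Schwarz inequality. For the first, this uses that $s$ is bounded on the support of $\nu'$ and $w$ is Gaussian under each $\Pi_l$. The measures are therefore equal, so $\|\bar\nu'\|\le\|\varphi\|_2$. Adding (7) proves the lemma. □

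**Proof of Theorem 1** The bound on $\|\mathcal K\|_{HS}$ is Lemma 1 (ii). Two data matrices with the same Gram matrix differ by a rotation. Thus the law of the rotated sample given the data depends only on $G$. The law $Q_n$ is itself rotation invariant. It suffices to compare the laws of $G$ in $L^1$, and we may use the coordinates $Z$.

For $t\in[0,1]$, define

$$P^{(t)}=tP+(1-t)\gamma,\qquad \mu_t=\big((P^{(t)})^{\otimes n}\big)^G,\qquad \mathcal V_t=\mathrm{Id}+t\mathcal K,\qquad B_t=\mathcal V_t^{-1}\mathcal K\mathcal V_t^{-1}.$$

Under $P^{(t)}$, $H$ is centered with covariance $\mathcal V_t$. By Assumption 4 and Lemma 1, $\kappa\,\mathrm{Id}\preceq\mathcal V_t\preceq C\,\mathrm{Id}$ and $\|B_t\|_{HS}\le C\|\mathcal K\|_{HS}$.

*Step 1: a signed measure with vanishing moments.* Let

$$\nu_t=(P-\gamma)\otimes P^{(t)}-\tfrac12\langle H_1,B_tH_2\rangle\,P^{(t)}\otimes P^{(t)} .$$

Since $H$ is centered under $P$ and $\gamma$, both terms integrate $1$ and $H_1+H_2$ to zero. For a symmetric matrix $A$,

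$$\int\langle A,H_1+H_2\rangle^2\,d\nu_t=\langle A,\mathcal KA\rangle-\langle A,\mathcal V_tB_t\mathcal V_tA\rangle=0 .$$

So $\nu_t$ annihilates all polynomials of degree at most two in the Gram matrix of its two rows.

By Lemma 1 (i), the operator $\mathcal M=E_{P^{(t)}}\{(1+|s|)^{12}H\otimes H\}$ has operator norm at most $C$. Therefore

$$E\big\{\langle H_1,B_tH_2\rangle^2(1+|s_1|)^{12}(1+|s_2|)^{12}\big\}=\operatorname{tr}(B_t\mathcal MB_t\mathcal M)\le C .$$

Thus $\nu_t$ satisfies the hypotheses of Lemma 2 with $L\le C$. It still does so after the last two columns are divided by $\tau$. It follows that, for every integer $N\ge0$,

$$\big\|(\nu_t\otimes\gamma_0^{\otimes N})^G\big\|\le C(N+2)^{-3/2}. \tag{13}$$

By Lemma 1 (iii), $P^{(t)}\ge\pi_t\gamma_0$ with $\pi_t=c(\varepsilon+1-t)$. We can therefore generate $n-2$ rows from $P^{(t)}$ so that $N\sim\mathrm{Bin}(n-2,\pi_t)$ of them have law $\gamma_0$. Given which rows these are, adding the Gram matrix of the others is convolution with a probability measure, and cannot increase the norm in (13). Also,

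$$E\frac1{(N+1)(N+2)}\le\frac1{n(n-1)\pi_t^2}.$$

Jensen's inequality now gives

$$\big\|\big(\nu_t\otimes(P^{(t)})^{\otimes(n-2)}\big)^G\big\|\le C\{n(\varepsilon+1-t)\}^{-3/2}. \tag{14}$$

*Step 2: an approximate differential equation.* Put $U_t=(n-1)^{-1}\sum_{i\ne j}\langle H_i,B_tH_j\rangle$. Since the Gram matrix is symmetric in the rows,

$$\frac{d\mu_t}{dt}-\Big(\tfrac12U_t\,(P^{(t)})^{\otimes n}\Big)^G=n\big(\nu_t\otimes(P^{(t)})^{\otimes(n-2)}\big)^G . \tag{15}$$

We replace $U_t/2$ by the following function of $G$:

$$F_t=\tfrac12\{\mathcal Q(B_t)-t\operatorname{tr}(B_t\mathcal K)\}.$$

For $i\ne j$, $\langle H_i,B_tH_j\rangle$ already lies in the fourth chaos. Hence

$$2F_t=\frac{n-1}{n}U_t+\frac1n\sum_{i=1}^n\{d_{B_t}(Z_i)-t\operatorname{tr}(B_t\mathcal K)\}. \tag{16}$$

For any $v\in[0,1]$, under $(P^{(v)})^{\otimes n}$ we have

$$EU_t^2=\frac{2n}{n-1}\operatorname{tr}(B_t\mathcal V_vB_t\mathcal V_v)\le C\|\mathcal K\|_{HS}^2 .$$

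With Lemma 1 (ii), this gives

$$\int F_t^2\,d\mu_v\le C\|\mathcal K\|_{HS}^2\qquad\text{for all }t,v\in[0,1]. \tag{17}$$

When $v=t$, the summands in the last term of (16) are independent and centered, with bounded variance. So $E|F_t-U_t/2|\le Cn^{-1/2}$ under $(P^{(t)})^{\otimes n}$.

Since $P^{(t)}\le2P^{(1/2)}$, each $\mu_t$ has a density $p_t$ with respect to $\mu_{1/2}$. These densities can be chosen to be polynomials in $t$. Put $r_t=\partial_tp_t-F_tp_t$. By (14) and (15),

$$\int_0^1\!\!\int|r_t|\,d\mu_{1/2}\,dt\le Cn^{-1/2}\int_0^1\{1+(\varepsilon+1-t)^{-3/2}\}\,dt\le C\delta . \tag{18}$$

*Step 3: integration.* For $\lambda>-1$,

$$\int_0^1\frac{\lambda\,dt}{(1+t\lambda)^2}=\frac{\lambda}{1+\lambda},\qquad\int_0^1\frac{t\lambda^2\,dt}{(1+t\lambda)^2}=\log(1+\lambda)-\frac{\lambda}{1+\lambda}.$$

Since $\mathcal Q$ is linear, $\int_0^1F_t\,dt$ equals $\Psi$ in (2). Solving $\partial_tp_t=F_tp_t+r_t$ at each value of $G$ gives

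$$p_1-e^\Psi p_0=\int_0^1e^{\int_t^1F_v\,dv}\,r_t\,dt,\qquad e^{-\Psi}p_1-p_0=\int_0^1e^{-\int_0^tF_v\,dv}\,r_t\,dt . \tag{19}$$

Let $\Omega=\{\int_0^1|F_t|\,dt\le M\}$. By (17) and Chebyshev's inequality, $\mu_0(\Omega^c)+\mu_1(\Omega^c)\le C/M^2$. On $\Omega$ we have $|\Psi|\le M$, and the exponential factors in (19) are at most $e^M$. Part (i) follows from (18).

The two identities in (19) also give

$$P_n(E)\le e^M\{Q_n(E)+C\delta\}+C/M^2,$$

and the same inequality with $P_n$ and $Q_n$ exchanged. These remain valid for randomized events, because we may integrate any function of $G$ with values in $[0,1]$. If $a=Q_n(E)+\delta\le e^{-2}$, take $M=\frac12\log(1/a)$. If $a>e^{-2}$, the bound in (3) is trivial for large $C$. The reverse inequality follows in the same way, which proves (ii).

Finally, $p_1-p_0=\int_0^1(F_tp_t+r_t)\,dt$, so (17) and (18) prove (iii). □

**Proof of Theorem 2** (i) We have $E(XY^\varepsilon)=E(XY)$ and $E(Y^\varepsilon)^2=EY^2/(1-\varepsilon)+\varepsilon$. Thus $(X,Y^\varepsilon)$ has least squares coefficient $\beta^*$ and residual second moment $\sigma_\varepsilon^2$. It satisfies Assumption 3, and $E(Y^\varepsilon)^{16}\le2^{15}K+C$. Apply Lemma 1 and Theorem 1.

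(ii) Let $Z^\varepsilon$ be the standardized vector of $(X,Y^\varepsilon)$. When the response is retained, $Z^\varepsilon=TZ$. Here $T$ fixes the first $p$ coordinates and sends the last one to

$$\frac{\sigma Z_{p+1}+\varepsilon b_0\zeta}{(1-\varepsilon)\sigma_\varepsilon}.$$

The norms of $T$ and $T^{-1}$ are bounded in terms of $K$ and $\kappa$. Retention is independent of $Z$ and has probability at least $1/2$, so

$$\operatorname{Var}\{(Z^\varepsilon)^\top AZ^\varepsilon\}\ge\tfrac12\operatorname{Var}(Z^\top T^\top ATZ)\ge\kappa\|T^\top AT\|_F^2\ge c\|A\|_F^2 .$$

Since also $\sigma_\varepsilon^2\ge\kappa$, Assumption 4 holds uniformly in $\varepsilon$. The Kullback–Leibler divergence between $Q_n(\beta^*,\Sigma,\sigma_\varepsilon)$ and $Q_n(\beta^*,\Sigma,\sigma)$ is at most $Cn\varepsilon^2$. For $\varepsilon=m/n$ as stated, both this bound and $\delta=m^{-1/2}$ tend to zero. □

**Proof of Theorem 3** The construction commutes with linear changes of the covariates, so take $\Sigma=I$. Since $|A|\le8/30$ and $|A'|\le4/900$, the probabilities in (5) are nonnegative. Clearly $X'\sim N(0,I)$. Given the two observations and $\vartheta$, the first four moments of $Y'$ are

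$$A,\qquad1+A',\qquad3A,\qquad3+3A'. \tag{20}$$

Let $\mathrm{He}_k$ be the monic Hermite polynomials. Fix a unit vector $v$, and put $x_i=v^\top X_i$, $x'=v^\top X'$ and $b_v=v^\top\beta^*/30$. We use the addition formula

$$\mathrm{He}_k(x')=\sum_{j=0}^k\binom kj\cos^j\vartheta\,\sin^{k-j}\vartheta\;\mathrm{He}_j(x_1)\mathrm{He}_{k-j}(x_2).$$

The function $2\cos\vartheta-6\cos3\vartheta$ has mean product $1$ with $\cos\vartheta$ and $0$ with $\cos^3\vartheta$. The function $4\sin2\vartheta$ has mean product $1$ with $\sin\vartheta\cos\vartheta$ and $0$ with each of $1$, $\cos^2\vartheta$ and $\sin^2\vartheta$. Hence

$$E(Ax')=b_v,\qquad E\{A\,\mathrm{He}_3(x')\}=0,\qquad EA'=0,\qquad E\{A'\,\mathrm{He}_2(x')\}=2b_v^2 .$$

By (20), $EY'^2=1$, $E(x'Y')=b_v$, and

$$E(x'^3Y')=E(x'Y'^3)=3b_v,\qquad E(x'^2Y'^2)=1+2b_v^2,\qquad EY'^4=3 .$$

These are the moments of a standard normal pair with correlation $b_v$. By polarization, all second and fourth moments of $(X',Y')$ agree with those of model (1) with parameters $(\beta^*/30,I,\sigma')$. Thus $\mathcal K=0$ for this pair.

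Assumption 2 holds with an absolute constant, Assumption 3 holds with $\varepsilon=1/2$, and $\sigma'^2\ge899/900$. Theorem 1 (iii) completes the proof. □

**Proof of Theorem 4** On $\{\|v\|_\Sigma\le K+1\}$, $\omega(v)$ is a positive continuous function of $\|v\|_\Sigma$, so it lies in $[c,C]$. Hence $\hat\omega\ge c$ and $E(Y^*)^{16}\le C$. The mean value theorem, Assumption 5 and Gaussian moment bounds give

$$|\omega(\hat\beta)-\omega|\le C\eta,\qquad E\{g(X^\top\hat\beta)-g(X^\top\beta)\}^2\le C\eta^2 .$$

Stein's identity reads $E\{Xg(X^\top v)\}=\omega(v)\Sigma v$. By (6), the least squares coefficient of $Y^*$ is therefore

$$\beta^\circ=\hat\beta+\frac{\omega\beta-\omega(\hat\beta)\hat\beta}{\hat\omega}=a\beta+\Big(1-\frac{\omega(\hat\beta)}{\hat\omega}\Big)(\hat\beta-\beta),\qquad a=1+\frac{\omega-\omega(\hat\beta)}{\hat\omega}.$$

Thus $|a-1|\le C\eta$ and $\|\beta^\circ-a\beta\|_\Sigma\le C\eta\eta'$.

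In $L^2$, $Y^*$ is within $C(\eta+\eta')$ of $X^\top\beta+\{Y-g(X^\top\beta)\}/\omega$. The second term is orthogonal to all linear functions of $X$ and has second moment $1/\omega$. After the replacement (4), the residual second moment $\bar\sigma^2$ therefore differs from $1/\omega$ by at most $C_0(\varepsilon+\eta+\eta')$.

Theorem 2 (i) compares the rotated sample with $Q_n(\beta^\circ,\Sigma,\bar\sigma)$. By Pinsker's inequality and $\bar\sigma^2\ge\varepsilon$,

$$\mathrm{TV}\big(Q_n(\beta^\circ,\Sigma,\bar\sigma),\ Q_n(a\beta,\Sigma,\bar\sigma)\big)\le C\varepsilon^{-1/2}\sqrt n\,\eta\eta' .$$

The function $\ell$ is increasing and satisfies $\min(x,1)\le C\ell(x)$. Multiplying its argument by a constant changes it by at most a constant factor. Both inequalities in (3) follow. □

**Proof of Theorem 5** Under $Q_n$ and given $\mathbf X$, $\hat\beta_j^\Lambda\sim N(\beta_j^\Lambda,s_j^2)$. The event

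$$E=\{|\hat\beta_j^\Lambda-\beta_j^\Lambda|>us_j\text{ for some }j\}$$

therefore satisfies $Q_n(E)\le pe^{-u^2/2}=\alpha$. It depends only on $G$, so its probability for the unrotated sample is $P_n(E)$. By Theorem 1 (ii), $P_n(E)\le C\ell(\alpha+\delta)$. Outside $E$, both inclusions follow from the triangle inequality. □
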